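Claude

*Autonomous unpublished manuscript*

*Research Note*

# A Crude Bound Simplifies the Analysis of Davis-Putnam Counting on Dense Random Formulas

## Abstract

Birnbaum and Lozinskii analyzed their model counting algorithm CDP with random splitting and without the unit clause rule. Their input has $m$ clauses on $n$ variables, and each literal enters each clause independently with a fixed probability $p$. They stated the bound $O(m^d n)$ on the average running time, where $d=\lceil\alpha\rceil$ and $\alpha=-1/\log_2(1-p)$. We give a short, self-contained proof. For $p\ne 1/2$ it yields $O(m^{\max(1,\alpha)}n)$, with no rounding of the exponent, whenever a call on $j$ clauses costs $O(jn)$. At $p=1/2$ the stated bound depends on the implementation. It holds for a simple table-based one, and fails by a logarithmic factor if every call reads its whole formula.

## 1. Introduction

A *model* of a propositional formula is a truth assignment that satisfies it. Counting models underlies several forms of probabilistic reasoning (Roth, 1996). Since the problem is #P-complete (Valiant, 1979), it is of interest to know when an exact algorithm is fast on the average.

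Goldberg (1979) and Goldberg et al. (1982) studied random CNF formulas in which every literal has a fixed probability $p$ of entering a clause. They showed that simplified Davis-Putnam procedures decide satisfiability of such formulas in polynomial average time.

Birnbaum and Lozinskii (1999) carried this analysis over to their counting algorithm CDP. Put

$$q=1-p,\qquad \alpha=\frac{-1}{\log_2 q},\qquad d=\lceil\alpha\rceil .$$

Their main theorem bounds the average time by $O(m^dn)$ for $m$ clauses on $n$ variables, assuming random splitting and no use of the unit clause rule. The proof substitutes the bound into a recurrence in two parameters, applies an asymptotic estimate of binomial moments from Goldberg et al. (1982), and absorbs the error terms for large $m$. This last step needs $d>1$ and $d>\alpha$. It therefore leaves out $p\ge1/2$ and every $p$ for which $\alpha$ is an integer.

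They also explain the exponent informally: a split keeps about a fraction $q$ of the clauses, so the search tree should have height about $\log_{1/q}m$. We turn this explanation into a proof by adding one observation. The number of clauses left at that depth is binomial with mean at most 1, so *even an exponential bound on the remaining work has constant expectation*. No asymptotic estimate is needed, and there are no error terms to absorb.

The ingredients have precedents. Monasson (2005) computes the expected size of a Davis-Putnam tree level by level, using the fact that the formula on a single branch remains random. Mohamed and Robert (2005) analyze splitting algorithms by iterating a probabilistic recurrence, and repeated binomial thinning is a standard tool for split trees (see Holmgren, 2010). Paying an exponential price for small random subproblems is familiar from dissection algorithms for the traveling salesman problem (Karp & Steele, 1985).

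Section 2 recalls the algorithm. Section 3 obtains $O(m^{\max(1,\alpha)}n)$, and hence $O(m^dn)$, for every $p\neq1/2$ under the original assumptions. Section 4 shows that at $p=1/2$ these assumptions do not suffice, and gives an implementation for which $O(m^dn)$ holds for every $p$.

## 2. The Counting Algorithm

A formula is a list of clauses, and a clause is a set of literals. For a variable $x$, let $F_1$ be obtained from $F$ by deleting the clauses that contain $x$ and erasing $\bar x$ from the others. Define $F_2$ in the same way with $x$ and $\bar x$ exchanged. Throughout this note, CDP means the variant analyzed by Birnbaum and Lozinskii:

function CDP($F$, $n$);

1. if $F$ has no clauses, return $2^n$;
2. if some clause of $F$ is empty, return $0$;
3. choose $x$ uniformly among the variables occurring in $F$, and return CDP($F_1,n-1$) + CDP($F_2,n-1$).

We keep their *cost assumption*: on an input with $n$ variables, a call on $j\ge1$ clauses takes time $O(jn)$, apart from its recursive calls. A call with no clauses is charged to its parent.

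## 3. Average Running Time

Fix $0<p<1$. In a *random formula* with $m$ clauses on $n$ variables, each literal $l$ enters each clause with probability $p_l\ge p$, and these $2mn$ events are independent. As in the original analysis, repeated clauses and tautologies are allowed. The basic case is $p_l=p$ for all $l$. Birnbaum and Lozinskii mention unequal probabilities in a remark, and we treat them at the same time.

Let $T(m,n)$ be the average running time of CDP on such a formula. Our upper bounds hold for all $m,n\ge1$, with constants depending only on $p$ and the implementation. We write $B(m,q)$ for a binomial random variable with $m$ trials and success probability $q$.

### 3.1 The Recurrence Inequalities

Add up the numbers of clauses in all the calls made on input $F$, and let $w(F)$ be the mean of this total over the choices in step 3. Fix $n$, and let $t(m)$ be the supremum of $\mathbb E\,w(F)$ over all random formulas with at most $m$ clauses on at most $n$ variables. Then $t$ is nondecreasing and $0\le t(m)\le m2^{n+1}$. By the cost assumption,

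$$T(m,n)=O(n\,t(m)).\tag{1}$$

Consider a random formula $F$ with $j\le m$ clauses on a set $V$ of at most $n$ variables. If $j=0$ or $V$ is empty, then $w(F)\le m$. Otherwise draw $x$ uniformly from *all* of $V$, independently of $F$. Let $I$ be 1 if the variable $x$ occurs in $F$, and 0 if not. For each fixed $F$,

$$w(F)\le m+\mathbb E_x\big[w(F_1)+I\,w(F_2)\big].$$

This is clear if $F$ has an empty clause, so suppose it has none. Given $I=1$, the variable $x$ is distributed as in step 3, and the bracket has mean $w(F)-j$. Given $I=0$, we have $F_1=F$, and the bracket equals $w(F)$.

Now condition on $x$ and on the occurrences of $x$ and $\bar x$. This determines $I$ and the numbers $m_1,m_2$ of clauses of $F_1,F_2$. It reveals nothing about the other literals, so each of $F_1,F_2$ is again a random formula. Hence

$$\mathbb E\,w(F)\le m+\mathbb E\big[t(m_1)+I\,t(m_2)\big].\tag{2}$$

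We bound the mean of this bracket in two ways.

- If $I=1$, then one of $m_1,m_2$ is below $m$. So the bracket never exceeds $t(m)+t(m-1)$. With probability at least $p^2$ the first clause contains both $x$ and $\bar x$, and then both $m_1$ and $m_2$ are below $m$. The mean is therefore at most $(1-p^2)\,t(m)+2t(m-1)$.
- Given $x$, the clauses pass into $F_1$ independently, each with probability at most $q$, and likewise into $F_2$. As $t$ is nondecreasing, the mean is at most $2\,\mathbb E\,t(B(m,q))$.

Taking the supremum in (2) gives the following.

**Lemma 1** *For all $m\ge1$,*

$$p^2\,t(m)\le m+2\,t(m-1),\tag{3}$$

$$t(m)\le m+2\,\mathbb E\,t(B(m,q)).\tag{4}$$

### 3.2 The Average Running Time for Any $p$

Inequality (3) gives a bound that is exponential in $m$ but independent of $n$. We iterate (4) until at most one clause is expected to remain, and then apply that bound.

**Theorem 1** *Under the cost assumption,*

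$$T(m,n)=\begin{cases}O(m^{\alpha}n)& p<1/2,\\ O(mn\log 2m)& p=1/2,\\ O(mn)& p>1/2.\end{cases}$$

*In particular, $T(m,n)=O(m^dn)$ for every $p\ne1/2$.*

See Appendix A for the proof.

We add two remarks. First, the case $p=1/3$, for which Birnbaum and Lozinskii prove $O(m^2n)$ separately, needs no special treatment. Theorem 1 gives $O(m^{1.71}n)$.

Second, the proof also applies directly to their recurrence. Suppose that $R\ge0$, that $R(j,r)\le1$ when $jr=0$, and that otherwise

$$R(j,r)\le cjr+q^jR(j,r-1)+2\sum_{k=1}^{j}\binom jk p^kq^{j-k}R(j-k,r-1),$$

where $c\geq 1$. Put $t(m)=\max_{j\le m,\,r\le n}R(j,r)/(cn)$, so that $t(0)\le1$. Bounding the coefficient $q^j$ by $1-p^2$ gives (3), and bounding it by $2q^j$ gives (4). The proof uses nothing else about $t$, so $R(m,n)$ obeys the bounds of Theorem 1.

## 4. Refining the Implementation for $p=1/2$

At $p=1/2$ we have $d=1$, and Theorem 1 exceeds $O(m^dn)$ by a logarithmic factor. This factor is the price of reading entire clauses at each level of the tree. The following *table implementation* avoids it. We assume that table lookups, operations on indices and drawing a random index take unit time.

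Store the input once, as an $m\times2n$ incidence table. Represent the current formula by a list of the indices and current lengths of its clauses. Keep a *pool* of the variables not yet drawn on the current branch. A *round* on a list of $j$ clauses proceeds as follows.

1. If the list is empty, add $2^{n-s}$ to a global binary counter and stop, where $s$ is the number of splits on the branch. If some length is 0, stop.
2. Remove a uniformly random variable $x$ from the pool, and look up $x$ and $\bar x$ in the $j$ listed rows.
3. If $x$ occurs, split: build the lists of $F_1$ and $F_2$ and start a round on each. If not, start a round on the same list.

The pool contains every variable of the current formula, so the first draw that occurs in the formula is uniform among these variables. Thus the rounds carry out CDP.

The pool is kept as an initial segment of an array. A draw swaps the chosen entry to the end and shortens the segment, and deeper rounds only permute what remains. An addition to the counter sets one bit and each carry clears one, so additions take amortized constant time. A round therefore costs $O(j+1)$, amortized. A call of CDP consists of at most $n+1$ rounds, so the cost assumption is met.

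**Theorem 2**

*(a) For the table implementation, $T(m,n)=O(m^dn)$ for every $0<p<1$.*

*(b) Let all literal probabilities equal $1/2$, and let $n=m\to\infty$. If every call of CDP reads its whole formula, then $T(m,n)=\Omega(mn\log m)$.*

See Appendix A for the proof.

## 5. Concluding Remarks

The bound of Birnbaum and Lozinskii holds under their assumptions for every $p\ne1/2$, and for a suitable implementation at $p=1/2$ as well. By Theorem 2(b), some condition on the implementation is unavoidable at that value.

Tautologies were admitted in the original analysis for convenience, but the derivation of (3) shows that they have a real role. A single non-tautological clause of length $k$ is split $k$ times. If tautologies were excluded, an implementation that reads its formula at every call would need average time of order $n^2$ already for $m=1$.

Like the original theorem, our results concern fixed $p$. We have not optimized the dependence of the constants on $p$, and we make no claim about the unit clause rule or other ways of choosing the splitting variable.

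## Appendix A. Proofs

**Theorem 1** *Under the cost assumption, $T(m,n)$ is $O(m^\alpha n)$ for $p<1/2$, $O(mn\log 2m)$ for $p=1/2$, and $O(mn)$ for $p>1/2$.*

**Proof.** Put $K=3/p^2$. Then $t(m)\le K^m$ for all $m$, by induction: $t(0)\le1$, and (3) gives $p^2t(m)\le m+2K^{m-1}\le3K^{m-1}$.

Let $X_0=m$, and given $X_i$, let $X_{i+1}$ be distributed as $B(X_i,q)$. Then $X_i$ is distributed as $B(m,q^i)$. Inequality (4), which is trivial for zero clauses, gives

$$\mathbb E\,t(X_i)\le mq^i+2\,\mathbb E\,t(X_{i+1}).\tag{5}$$

Take $h=\lceil\alpha\log_2m\rceil$, so that $mq^h\le1$ and $2^h\le2m^\alpha$. Then

$$\mathbb E\,t(X_h)\le\mathbb E\,K^{X_h}=\big(1+(K-1)q^h\big)^m\le e^K .$$

Applying (5) for $i=0,\dots,h-1$, we get

$$t(m)\le m\sum_{i=0}^{h-1}(2q)^i+2e^Km^\alpha .$$

For $p<1/2$ the first term is at most $m(2q)^h/(2q-1)\le2m^\alpha/(2q-1)$. For $p=1/2$ it is $m\lceil\log_2m\rceil$, and $\alpha=1$. For $p>1/2$ it is at most $m/(1-2q)$, and $\alpha<1$. The theorem now follows from (1). ∎

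**Theorem 2** *(a) The table implementation has $T(m,n)=O(m^dn)$ for every $0<p<1$. (b) If all literal probabilities equal $1/2$, $n=m\to\infty$, and every call reads its whole formula, then $T(m,n)=\Omega(mn\log m)$.*

**Proof.** (a) By Theorem 1 we may assume $p=1/2$. Ignore the test for an empty clause, and let each branch continue until its list or its pool is empty. This only adds rounds.

The list of a round is now determined by the columns already drawn on its branch, and the next two columns are independent of those. The lists of its successors have total length at most the number of listed clauses without $x$ plus the number without $\bar x$. For a list of length $j$, this has mean at most $2qj=j$.

So at each depth the expected total length of the lists is at most $m$. There are at most $n+1$ depths, and rounds with empty lists can be charged to their parents. Together with building the table, the average time is $O(mn)$.

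(b) We use the Chernoff bound: a binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Put $s=\lfloor\frac12\log_2m\rfloor$.

A clause has fewer than $n/2$ literals with probability at most $e^{-n/8}$. A fixed assignment to $i\le s$ variables leaves $B(m,2^{-i})$ clauses, which is below $m2^{-i-1}$ with probability at most $e^{-\sqrt m/8}$. There are $m$ clauses and at most $(2n+1)^s=e^{O(\log^2m)}$ such assignments. Hence, with probability tending to 1, none of these events occurs.

In that case, for large $m$, every call at depth $i\le s$ has at least $m2^{-i-1}$ clauses, each with at least $n/2-s\ge n/4$ literals. None of these calls stops, so there are $2^i$ calls at depth $i$, and together they read at least $mn/8$ literals. Summing over $i\le s$ gives $\Omega(mn\log m)$. ∎
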